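# Sharp adaptive Bayesian regression on infinite-dimensional Gaussian covariates using rescaled Gaussian process priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pati and Bhattacharya linked exponential-variance priors to rescaled Gaussian processes through a heuristic calculation with Hermite functions. They suggested that a rigorous link would give posterior rates in the $L_2$ norm of the design. We prove such a link, with constants free of the dimension, and use it to solve the adaptive estimation problem for an infinite-dimensional Gaussian covariate. We find the minimax risk over bounded Gaussian Sobolev balls of every order, including its constant, and show that a squared exponential process with a random linear rescaling attains it. The prior depends only on the sample size. It uses neither the smoothness, nor the covariance of the design, nor the directions in which the regression function varies. When these directions are unknown, Gaussian priors miss even the rate. For isotropic smoothness, we also show that the usual prior with one gamma-distributed inverse bandwidth yields a rate-optimal estimator, with no logarithmic loss.

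*Keywords:* adaptive; functional covariate; Gaussian process; Pinsker constant; posterior contraction.

## 1. Introduction

Let $(X_i,Y_i)$, $i\le n$, be independent observations from the model

$$Y_i=f_0(X_i)+\epsilon_i,\qquad X_i\sim\rho,\quad \epsilon_i\sim N(0,1),\tag{1}$$

where $\rho$ is a centered Gaussian measure on $\ell_2$ and the noise is independent of the covariate. This is the basic model for nonlinear regression on a random curve. Expanding $f_0$ in Hermite polynomials turns smoothness classes into ellipsoids, as in the Gaussian sequence model. In that model Pinsker [1] found the minimax risk with its constant, and Efroimovich & Pinsker [2] attained it adaptively.

In model (1), rates are slower than any power of $n$; see Mas [3] and Meister [4] for functional regression. Adcock, Griebel & Maier [5, 6] studied sample complexity and near-optimal recovery in Gaussian Sobolev classes. For Lipschitz maps, Adcock, Maier & Parhi [7] gave minimax bounds, and Liu [8] obtained the sharp order under product measures. A Pinsker bound for kernel classes on high-dimensional spheres appears in [9].

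On the Bayesian side, van der Vaart & van Zanten [10] showed that in fixed dimension a randomly rescaled squared exponential process adapts to every smoothness, up to a logarithmic factor. Pati & Bhattacharya [11] proved an analogue for the sequence prior with variances $a^{-1}e^{-i/a}$, chosen to mimic the eigenvalues of that kernel under a Gaussian $\rho$. They proposed to make this connection explicit and to derive $L_2(\rho)$ rates from it. Integrated norms were later treated in [12, 13, 14], and credible sets for the sequence prior in [15]. One obstacle to the proposal is that the eigenfunctions move with the bandwidth, while smoothness is defined in a fixed basis.

In this paper we remove that obstacle in all dimensions at once. We first treat a deterministic rescaling and describe the posterior risk at every bounded truth. We then place a prior on the rescaling and prove our main result: the posterior attains the exact minimax risk in (1), adaptively over the smoothness, the radius, the design and the geometry of the ellipsoid. As far as we know, neither sharp adaptation nor an optimal posterior rate was previously available for these classes. Finally, we treat the unmodified prior of [10] and return to the heuristic of [11].

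## 2. Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\rho)$, and $|\cdot|$ for other Hilbert norms. Fix $R\ge1$. We always assume $\mathbb E|X|^2\le R$ and $\|f_0\|_\infty\le R$. Positive constants $c,C$ may change between lines. With $\mathcal D$ denoting the data, the posterior risk of a prior $\Pi$ is

$$\mathcal R_n(\Pi,f_0)=\mathbb E_{f_0}\int\|f-f_0\|^2\,\Pi(df\mid\mathcal D).$$

It dominates the risk of the posterior mean.

A *factor system* $z=(z_j)$ is a finite or infinite orthonormal sequence in the closed linear span of the coordinates in $L_2(\rho)$. The $z_j$ are independent standard normal variables. For a finitely supported multi-index $k$, let $h_k(z)$ be the product of the normalized Hermite polynomials $h_{k_j}(z_j)$. Given an infinite factor system and positive weights $\sigma_j\downarrow0$, put $|k|_\sigma=\sum_jk_j/\sigma_j^2$ and

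$$\Theta_\beta(B;z)=\Big\{f=\sum_k\theta_kh_k(z):\ \|f\|_\beta^2:=\sum_k|k|_\sigma^\beta\theta_k^2\le B,\ \ \|f\|_\infty\le R\Big\}.$$

In the *isotropic case*, the $z_j$ are the standardized principal components of $X$ and the $\sigma_j^2$ are the covariance eigenvalues. Then $\|f\|_1^2=\int|\nabla f|^2d\rho$, and $\Theta_1(B;z)$ contains all $\sqrt B$-Lipschitz functions bounded by $R$ [5].

With $N(u)=\#\{j:\sigma_j^2\ge u\}$, we assume that for some $C_0,q>0$,

$$N(u/y)\le C_0y^qN(u)\quad(y\ge1,\ u\le\sigma_1^2),\qquad \frac{N(u)}{\log(1/u)}\to\infty\quad(u\to0).\tag{2}$$

Examples are $\sigma_j\asymp j^{-\alpha}$, with $q=1/(2\alpha)$, and $\sigma_j=e^{-j^\gamma}$ with $0<\gamma<1$.

For a summable positive sequence $b$, consider the kernel

$$K_b(x,x')=\exp\Big\{-\sum_jb_j\big(z_j(x)-z_j(x')\big)^2\Big\}.$$

Define $\omega_j>0$ by $8b_j\sinh^2(\omega_j/2)=1$. The nonzero eigenvalues of $K_b$ on $L_2(\rho)$ are $\lambda_k=\prod_j(1-e^{-\omega_j})e^{-\omega_jk_j}$ [16, Section 4.3]. The eigenfunctions $\psi_k$ form an orthonormal basis of the square-integrable functions of $z$. Put

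$$\tau_j=\omega_j\tanh\frac{\omega_j}2,\qquad M_j=\frac{\omega_j}{2\sinh\omega_j}=2b_j\tau_j,\qquad S_j=\frac{\omega_j}{e^{\omega_j}-1}-\log(1-e^{-\omega_j}),$$

and let $M=\sum_jM_j$ and $S=\sum_jS_j$. Thus $S$ is the entropy of $(\lambda_k)$.

For $u>0$, let $b(u)$ be the sequence with $\tau_j=u/\sigma_j^2$, and write $S(u),M(u)$ for its sums. Define $u_n$ and $L_n$ by

$$S(u_n)=\log n,\qquad L_n=M(u_n)/u_n.$$

If $\sigma_j\sim\varsigma j^{-\alpha}$, then

$$L_n\sim\frac1{\varsigma^2I_\alpha^{2\alpha}}\Big(\frac{\log n}{2\alpha+1}\Big)^{2\alpha+1},\qquad I_\alpha=\int_0^\infty\frac{\omega}{2\sinh\omega}\,d\Big[\big(\omega\tanh\tfrac\omega2\big)^{1/(2\alpha)}\Big].\tag{3}$$

## 3. Prior specification and main results

All proofs are in the supplement that follows the references. Throughout,

$$\ell=\sqrt{\log n},\qquad s=e^{-\ell},\qquad J=\lfloor e^{\ell/4}\rfloor.$$

Let $\Pi_b$ be the centered Gaussian process prior with covariance $s^2K_b$. For real $D$, the energy of $f_0$ outside a half-space of Hermite indices is

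$$\mathcal T(D)=\|f_0\|^2-\sum_{k:\ \tau\cdot k\le D}\langle f_0,h_k(z)\rangle^2.$$

**Theorem 3.1.** *Let $p,\delta\in(0,1)$ and suppose $m=\sum_je^{-p\omega_j}<\infty$. Put $D_n=\log n-S+M$ and $\Delta=\delta(|D_n|+m)+6\ell$. For $n\ge n_0$,*

$$\mathcal T(D_n+\Delta)-Ce^{-c\ell}\ \le\ \mathcal R_n(\Pi_b,f_0)\ \le\ \mathcal T(D_n-\Delta)+Ce^{-c\ell}.$$

*The constants $c,C,n_0$ depend only on $p,\delta,R$.*

No smoothness is assumed. For the optimal kernels below, $m\asymp D_n\gg\ell$, so the relative width of the transition band is arbitrarily small. The remainder $e^{-c\ell}$ is smaller than every power of $1/L_n$. For kernel regression on high-dimensional spheres, Ghorbani et al. [17] proved a projection property with a bounded polynomial degree. Here the degree diverges, and the eigenfunctions are not polynomials.

The main tool compares the moving basis with the fixed one. Put

$$\mathcal U(D)=\|f_0\|^2-\sum_{k:\ \log(1/\lambda_k)\le S-M+D}\langle f_0,\psi_k\rangle^2.$$

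**Lemma 3.1.** *For $p,\delta\in(0,1)$ there is $c=c(p,\delta)>0$ such that, for every finite $m\ge\sum_je^{-p\omega_j}$, every real $D$, and $D'=D+\delta(|D|+m)$,*

$$\mathcal U(D')\le\mathcal T(D)+6R^2e^{-cm},\qquad \mathcal T(D')\le\mathcal U(D)+6R^2e^{-cm}.$$

A good choice of $K_b$ requires knowledge of $z$ and $\sigma$. We therefore randomize the rescaling, as is done with projections and multiple bandwidths in [18, 19]. Let $x^{[J]}$ denote the first $J$ coordinates of $x$. Let $W$ be the centered Gaussian process on $\mathbb R^J$ with covariance $e^{-|t-t'|^2}$. The prior $\Pi$ is the law of

$$f(x)=s\,W(Gx^{[J]}),\tag{4}$$

where the entries of the $J\times J$ matrix $G$ are independent and uniform on $n^{-2}\mathbb Z\cap[-n,n]$.

Fix any $\kappa_0>0$. Call $z$ *accessible* if, for each $j$ with $\sigma_j^2\ge1/L_n$, some $w_j\in\mathbb R^J$ with $|w_j|\le\sqrt n$ satisfies $\|z_j-w_j\cdot x^{[J]}\|\le J^{-\kappa_0}$. This is a weak requirement, because $J$ exceeds every power of $L_n$. In the isotropic case it holds for some $\kappa_0$ and all large $n$ whenever $\mathbb E|X-X^{[J]}|^2$ decays like a power of $J$. To see this, truncate the eigenvectors.

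**Theorem 3.2.** *Let $\beta,B>0$ and let $\sigma$ satisfy (2).*

*(i) For every $\rho$ and $z$, even when they and $\beta,B,\sigma$ are known,*

$$\inf_{\hat f}\sup_{f_0\in\Theta_\beta(B;z)}\mathbb E_{f_0}\|\hat f-f_0\|^2\ge(1-o(1))\,BL_n^{-\beta}.$$

*(ii) For the prior (4), uniformly over $\rho$, accessible $z$ and $f_0\in\Theta_\beta(B;z)$,*

$$\mathcal R_n(\Pi,f_0)\le(1+o(1))\,BL_n^{-\beta},$$

*and for every $\delta>0$,*

$$\mathbb E_{f_0}\Pi\big(\|f-f_0\|^2>(1+\delta)BL_n^{-\beta}\mid\mathcal D\big)\to0.$$

Thus not knowing $\beta,B,\sigma,z$ and $\rho$ costs nothing, even in the constant. For a Brownian covariate in the isotropic case, (3) gives the exact risk $B\{27I_1^2/(\pi^2\log^3n)\}^\beta$. The hierarchical layer cannot be dropped, as the next result shows. See [20] for a related limitation of Gaussian priors.

**Proposition 3.1.** *Let $\sigma_j=j^{-\alpha}$ with $\alpha>1/2$, and let $\rho=\bigotimes_jN(0,\sigma_j^2)$. For any sequence of Gaussian priors, the maximal posterior risk over accessible $z$ and $f_0\in\Theta_\beta(B;z)$ is at least $c(\log n)^{-\beta}$. For the prior (4) it is of order $(\log n)^{-\beta(2\alpha+1)}$.*

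The following auxiliary result reduces the upper bounds to a deterministic problem.

**Lemma 3.2.** *Let $K_a$, $a\in\mathcal A$, be kernels with $K_a(x,x)=1$ and integral operators $T_a$, where $\log|\mathcal A|\le1/s$. Let $\Pi$ be the uniform mixture of the centered Gaussian priors with covariances $s^2K_a$. Put*

$$\Phi(a)=\langle f_0,(I+ns^2T_a)^{-1}f_0\rangle,\qquad \Psi(a)=\|(I+ns^2T_a)^{-1}f_0\|^2.$$

*For $n\ge n_0(R)$,*

$$\min_a\Psi(a)-Cs^{1/2}\le\mathcal R_n(\Pi,f_0)\le\min_a\Phi(a)+Cs^{1/2},$$

*and $\mathbb E_{f_0}\Pi(\|f-f_0\|^2>\min_a\Phi(a)+Cs^{1/2}\mid\mathcal D)\le2s$.*

Our last result concerns the prior used in practice, which has unit amplitude and does not depend on $n$.

**Theorem 3.3.** *Consider the isotropic case, and assume (2) with $q<1$. Given $a$, let $f$ be a centered Gaussian process with covariance $e^{-a^2|x-x'|^2}$, and give $a$ a gamma prior. Let $\tilde f_a$ be the posterior mean given $a$, clipped to $[-R,R]$. For all $\beta,B>0$,*

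$$\sup_{f_0\in\Theta_\beta(B;z)}\mathbb E_{f_0}\int\|\tilde f_a-f_0\|^2\,\Pi(da\mid\mathcal D)\le CL_n^{-\beta}.$$

*The same bound holds for $\tilde f_{\hat a}$, where $\hat a$ maximizes the marginal likelihood over $[0,n^2]$.*

### 3.1. Connection with exponential-variance priors

In a sequence model with noise variance $1/n$, give the Hermite coefficients the prior

$$\theta_k\sim N\big(0,\ e^{M-S}e^{-\tau\cdot k}\big).\tag{5}$$

The prior variance exceeds the noise variance precisely when $\tau\cdot k<D_n$. Theorem 3.1 says that the Gaussian process has the same cutoff as this exponential-variance prior.

The variances in (5) differ from the eigenvalues $\lambda_k$. For one factor with $b=a^2$ large, we have $\omega\asymp1/a$, which is the decay used in [11]. However, $\tau\sim1/(4a^2)$ and $e^{M-S}\asymp1/a$. Passing to a fixed basis therefore keeps the prefactor $1/a$ and changes the decay length from order $a$ to $4a^2$. In infinite dimension, the accumulated correction $M$ determines the constant in Theorem 3.2.

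## 4. Discussion

We have shown that a rescaled Gaussian process can be exactly minimax and fully adaptive when the covariate is infinite-dimensional. The results have several limits. The design is Gaussian, and the prior (4) depends on $n$. The remainder in Theorem 3.1 is too large to resolve the polynomial rates of fixed dimension. Theorem 3.3 concerns clipped conditional means, and we do not claim that the whole unit-amplitude posterior contracts at that rate. We also make no claims about the coverage of credible sets or the cost of sampling $G$.

## Supplement: proofs

### S.1. Proof of Lemma 3.1

The idea is to multiply the projection in one basis by a cutoff that is close to one with high probability. The product then has controlled exponential moments in the other basis.

Replacing $f_0$ by $\mathbb E(f_0\mid z)$ changes $\mathcal T$ and $\mathcal U$ by the same constant. We may therefore assume that $f_0$ is a function of $z$.

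**Step 1: a one-dimensional inequality.** Let $\varphi_k^d$ be the orthonormal Hermite functions on $\mathbb R$ with $\varphi_0^d\propto e^{-dz^2}$. Mehler's formula reads

$$\sum_ke^{-t(k+1/2)}\varphi_k^d(z)\varphi_k^d(z')=\sqrt{\frac d{\pi\sinh t}}\exp\Big\{-d\,\frac{(z^2+z'^2)\cosh t-2zz'}{\sinh t}\Big\}.$$

Suppose $r=\cosh t-\theta\sinh t$ lies in $(0,1)$. Put

$$t'=\log(1/r),\qquad d'=\frac{d\sinh t'}{\sinh t},\qquad \gamma=\frac{2d(\cosh t-\cosh t')}{\sinh t}=\frac{d(1-\theta^2)\sinh t}{r}.$$

The kernel with parameters $(d,t)$ is $e^{-\gamma(z^2+z'^2)/2}$ times the kernel with parameters $(d',t')$. This is a factorization in the oscillator semigroup [21]. Hence the first kernel equals $\sum_kr^{k+1/2}\tilde\varphi_k(z)\tilde\varphi_k(z')$, where $\tilde\varphi_k=e^{-\gamma z^2/2}\varphi_k^{d'}$.

Since $d'+\gamma/2=\theta d$, the function $\tilde\varphi_k$ is $e^{-\theta dz^2}$ times a polynomial of degree $k$. For a finite sum $v=\sum\alpha_k\tilde\varphi_k$, bounding the reproducing kernel norm by this representation gives

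$$\sum_ke^{tk}\Big(\int v\varphi_k^d\Big)^2\le(re^t)^{-1/2}\sum_kr^{-k}\alpha_k^2,\qquad \sum_k\alpha_k^2=\int v^2e^{\gamma z^2}dz.\tag{6}$$

The same argument applies to tensor products.

**Step 2: the two bases.** Multiply by the square root of the standard normal density. In coordinate $j$, the Hermite polynomials become $\varphi_k^{1/4}$. By Mehler's formula with $t=\omega_j$, the eigenfunctions become $\varphi_k^{d_j}$, where $d_j=\frac14\coth(\omega_j/2)$.

Attach the pairs $(d,\mu)=(1/4,\tau_j)$ and $(d_j,\omega_j)$ to the two bases. In both, $\mu=4d\tau_j$. Call one basis the *source*, with pairs $(d_{0j},\mu_{0j})$, and the other the *target*, with pairs $(d_{1j},\mu_{1j})$. Upper signs refer to the case where the source is $(h_k)$. With $Z_j=\omega_j/(e^{2\omega_j}-1)$ and $Z=\sum_jZ_j\le m/2$, direct calculation gives

$$4\tau_j(d_{1j}^2-d_{0j}^2)=\pm M_j,\qquad \pm M_j+\tfrac12(\mu_{0j}-\mu_{1j})=\pm Z_j,\qquad \log\frac1{\lambda_k}-S+M=\omega\cdot k-Z.\tag{7}$$

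Let $g$ be the projection of $f_0$ on the source functions with $\mu_0\cdot k\le D_0$. Here $D_0=D$ for the upper sign and $D_0=D+Z$ for the lower sign. Then $\|f_0-g\|^2$ is $\mathcal T(D)$ or $\mathcal U(D)$, respectively. The claim is trivial if $D_0<0$, so assume $D_0\ge0$.

**Step 3: the cutoff.** Let $\varepsilon=\delta/24$. We choose $\Omega$ large, then $\kappa$ small, then $\eta$ small, all depending only on $p$ and $\delta$. Put $I=\{j:\omega_j\le\Omega\}$ and $\varepsilon'=\varepsilon e^{-\Omega}$. Then $|I|\le e^\Omega m$, so $\varepsilon'|I|\le\varepsilon m$.

For $j\in I$, set $\kappa_j=\kappa$ and $y_j=\pm M_j+2\varepsilon'\in[-1,1]$. For $j\notin I$, set $\kappa_j=d_j-d_{0j}$, so that $0\le2\kappa_j\le1/(e^{\omega_j}-1)$. Given $z$, let $\nu_j$ be independent Poisson variables with means $\kappa_jz_j^2$. Define

$$\chi(z)=P\Big(\omega\cdot\nu\le\varepsilon m,\ \ \sum_{j\in I}y_j(\nu_j-\kappa)\le\kappa\varepsilon m\ \Big|\ z\Big).$$

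Then $0\le\chi\le1$. Moreover, $\chi$ is $e^{-\sum\kappa_jz_j^2}$ times a polynomial whose monomials $z^k$ satisfy $\omega\cdot k\le2\varepsilon m$.

Unconditionally the $\nu_j$ are independent, with $\mathbb Ee^{x\nu_j}=\{1-2\kappa_j(e^x-1)\}^{-1/2}$. For $\xi=(1-p)/2$ this gives

$$\log\mathbb Ee^{\xi\,\omega\cdot\nu}\le(e^{-\xi\Omega}+2\kappa e^{2\Omega})m\le\xi\varepsilon m/2.$$

Markov's inequality controls the first constraint in $\chi$. The second involves at most $e^\Omega m$ independent, centered, uniformly subexponential variables, so Bernstein's inequality applies. Therefore

$$\|1-\chi\|^2\le\mathbb E(1-\chi)\le2e^{-cm}.\tag{8}$$

Next take $x=\eta/(2\kappa)\le\varepsilon'$. The conditional Chernoff bound gives

$$\chi\le\exp\Big\{x\kappa\Big(\varepsilon m+\sum_Iy_j\Big)-\kappa\sum_I(1-e^{-xy_j})z_j^2\Big\}.$$

Since $1-e^{-xy_j}\ge x(y_j-\varepsilon')$, it follows that

$$\chi^2\exp\Big\{\eta\sum_I(\pm M_j+\varepsilon')z_j^2\Big\}\le\exp\Big\{\eta\Big(\pm\sum_IM_j+3\varepsilon m\Big)\Big\}.\tag{9}$$

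**Step 4: the exponential moment.** In coordinate $j$, use Step 1 with $d=d_{1j}$, $t_j=\eta\mu_{1j}$ and $\theta_j=(d_{0j}+\kappa_j)/d_{1j}$. We have $r_j<1$, because $\theta_j\ge\tanh(\omega_j/2)>\tanh(t_j/2)$.

For $j\in I$, we have $t_j\le\eta\Omega$ and $\theta_jt_j\le\eta(1+4\kappa)\mu_{0j}\le2\eta\Omega$. Also $r_j\ge1-\theta_j\sinh t_j$, and (7) gives $\gamma_j\le\pm\eta M_j\sinh(t_j)/(t_jr_j)$. For small $\kappa$ and $\eta$, therefore,

$$\log(1/r_j)\le\eta(1+\varepsilon'/\Omega)\mu_{0j}\le\eta(\mu_{0j}+\varepsilon'),\qquad \gamma_j\le\eta(\pm M_j+\varepsilon').$$

For $j\notin I$, $\theta_j$ is $1$ or $\coth(\omega_j/2)$. Hence $\gamma_j\le0$ and $r_je^{t_j}\ge1-(e^{2\eta\omega_j}-1)/(e^{\omega_j}-1)$. For large $\Omega$ and $2\eta\le\xi$, this yields

$$\log(1/r_j)-t_j\le\eta\varepsilon e^{-p\omega_j},\qquad \log(1/r_j)\le\eta(1+2\varepsilon)\mu_{0j},\qquad Z_j\le\varepsilon e^{-p\omega_j}.$$

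In the representation of Step 2, $\chi g$ has the Gaussian factor $e^{-\theta_jd_{1j}z_j^2}$ in coordinate $j$. Its polynomial factor has monomials with $\mu_0\cdot k\le D_0+2\varepsilon m$. This set of indices is closed downward, so it also supports the expansion in products of the $\tilde\varphi_k$.

Only finitely many coordinates occur in the polynomial. In the others, $\chi g$ and its target coefficients factorize, and (6) applies with $k=0$. Thus the target coefficients $a_k$ of $\chi g$ satisfy

$$\sum_ke^{\eta\mu_1\cdot k}a_k^2\le\exp\Big\{\eta(1+2\varepsilon)(D_0+2\varepsilon m)+\frac\eta2\sum_I(\mu_{0j}-\mu_{1j})+\eta\varepsilon m\Big\}\int g^2\chi^2e^{\sum_I\gamma_jz_j^2}d\rho.$$

By (9) and (7), the right side is at most $R^2\exp[\eta\{D_0\pm Z+8\varepsilon(D_0+m)\}]$.

**Step 5: conclusion.** We have $8\varepsilon(D_0+m)\le\delta(|D|+m)/2$. So the part of $\chi g$ with $\mu_1\cdot k>D_0\pm Z+\delta(|D|+m)$ has squared norm at most $R^2e^{-\eta\delta m/2}$. By (7), these indices form the tail defining $\mathcal U(D')$ for the upper sign, and $\mathcal T(D')$ for the lower sign. Finally,

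$$\|f_0-\chi g\|\le\|f_0-g\|+R\|1-\chi\|.$$

By (8), the target tail of $f_0$ has norm at most $\|f_0-g\|+3Re^{-cm}$. Both this norm and $\|f_0-g\|$ are at most $R$, and the lemma follows. ∎

### S.2. Proofs of Lemma 3.2 and Theorem 3.1

We use the operator perturbation method of [22], with the following inequality [23, Theorem 7.7.1]. Let $A_i$ be independent, centered and self-adjoint, with $\|A_i\|\le U$ and $\sum\mathbb EA_i^2\preceq V$. For $x\ge\|V\|^{1/2}+U/3$,

$$P\Big(\Big\|\sum A_i\Big\|>x\Big)\le8\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big\{-\frac{x^2/2}{\|V\|+Ux/3}\Big\}.$$

It extends from matrices to Hilbert–Schmidt operators by finite-dimensional projection.

*Proof of Lemma 3.2.* Fix $a$, and let $\phi(x)$ be a feature vector for $s^2K_a$, so that $|\phi(x)|=s$. Put

$$\Gamma=I+n\,\mathbb E\,\phi(X)\otimes\phi(X),\qquad \xi_i=\Gamma^{-1/2}\phi(X_i),$$

$$\mathcal E=\sum_i(\xi_i\otimes\xi_i-\mathbb E\,\xi_i\otimes\xi_i),\qquad y=\sum_iY_i\xi_i.$$

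The posterior mean given $a$ is $\hat f_a(x)=\phi(x)\cdot\Gamma^{-1/2}(I+\mathcal E)^{-1}y$. Its population version is

$$f_a^*=\phi\cdot\Gamma^{-1/2}\mathbb Ey=f_0-(I+ns^2T_a)^{-1}f_0,$$

and $|\mathbb Ey|^2=n\{\|f_0\|^2-\Phi(a)\}\le nR^2$.

Apply the inequality with $U=s^2$ and $V=s^2(n\mathbb E\,\xi_1\otimes\xi_1+e\otimes e)$, where $e$ is a unit vector. Here $s^2\le\|V\|\le2s^2$ and $\operatorname{tr}V\le(n+1)s^2$. We get $\|\mathcal E\|\le4s^{1/2}$ outside an event of probability $Cne^{-2/s}$.

Apply McDiarmid's inequality to the signal part of $y$, and Gaussian concentration to its noise part. This gives $|y-\mathbb Ey|\le C\sqrt{ns}$ outside an event of probability $2e^{-2/s}$. Both bounds thus hold for all $a$ with probability at least $1-Cne^{-1/s}$. Since $|\hat f_a(x)|\le|Y|$ always, the exceptional event contributes $o(s)$ to the risk.

On the good event, $\|\hat f_a-f_a^*\|\le Cs^{1/2}$, because $\|\phi\cdot\Gamma^{-1/2}v\|^2\le|v|^2/n$. Hence

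$$\|\hat f_a-f_0\|^2=\Psi(a)+O(s^{1/2}),\qquad\Psi(a)\le\Phi(a).$$

Let $\mathbf K_a$ be the Gram matrix. Up to a term free of $a$, minus twice the log marginal likelihood is

$$\log\det(I+s^2\mathbf K_a)-y\cdot(I+\mathcal E)^{-1}y=n\Phi(a)-n\|f_0\|^2+O(ns^{1/2}),$$

since the log determinant lies in $[0,ns^2]$. So the set $\{a:\Phi(a)>\min\Phi+Cs^{1/2}\}$ has posterior mass at most $|\mathcal A|e^{-ns^{1/2}}=o(s)$.

Given $a$, the posterior expectation of $\|f-\hat f_a\|^2$ is at most $s^2$. This gives the two risk bounds. It also gives $\|f-\hat f_a\|\le s^{1/2}$ with posterior probability at least $1-s$, which proves the last assertion. ∎

*Proof of Theorem 3.1.* Splitting the spectrum of $K_b$ gives

$$\Phi\le\mathcal U(D_n-3\ell)+R^2e^{-\ell},\qquad \Psi\ge(1+s^2)^{-2}\,\mathcal U(D_n).\tag{10}$$

Use Lemma 3.1 with $m'=m+6\ell/\delta$, so that $\Delta=\delta(|D_n|+m')$. Its second inequality gives $\mathcal U(D_n)\ge\mathcal T(D_n+\Delta)-Ce^{-c\ell}$.

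For the first inequality, take $D=D_n-\Delta$ and replace $\delta$ by $\delta/4$. Then $D'\le D_n-\Delta/2\le D_n-3\ell$, so $\mathcal U(D_n-3\ell)\le\mathcal T(D_n-\Delta)+Ce^{-c\ell}$. Now apply Lemma 3.2 to a single kernel. ∎

### S.3. Estimates for the entropy

Draw $k$ with probabilities $\lambda_k$, and put $H=\log(1/\lambda_k)$. Then $\mathbb EH=S$, and the $k_j$ are independent geometric variables. For $|x|\le(1-p)/2$,

$$\frac{d^2}{dx^2}\log\mathbb Ee^{xH}=\sum_j\frac{\omega_j^2}{4\sinh^2((1-x)\omega_j/2)}\le C\sum_je^{-p\omega_j}.$$

Hence, for $m\ge\sum_je^{-p\omega_j}$,

$$P(|H-S|\ge ym)\le2e^{-cm\min(y,y^2)}.\tag{11}$$

Now take $b=b(u)$ with $u\le\sigma_1^2$. Since $\omega_j\ge u/\sigma_j^2$, dyadic summation and (2) give $\sum_je^{-p\omega_j}\le CN(u)$. Also $\omega_j\le2$ for $j\le N(u)$. Direct differentiation gives

$$\frac{d\log\tau_j}{d\log\omega_j}\in[1,2],\qquad -\frac{dS_j}{d\log\omega_j}=\frac{\omega_j^2}{4\sinh^2(\omega_j/2)},\qquad \Big|\frac{dM_j}{d\log\omega_j}\Big|\le Ce^{-p\omega_j}.$$

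Consequently,

$$M(u)\asymp N(u),\qquad -uS'(u)\asymp N(u),\qquad |uM'(u)|\le CN(u).\tag{12}$$

In particular, $\log n\asymp\int_{u_n}^{\sigma_1^2}N(u)\,du/u$. The second part of (2) gives $\log(1/u_n)=o(\ell)$. Bounding the integral above and below then gives

$$\ell\ll N(u_n)\le C\log n,\qquad L_n\to\infty,\qquad\log L_n=o(\ell).\tag{13}$$

Thus $e^{-c\ell}=o(L_n^{-\beta})$ for all $c,\beta>0$.

To prove (3), regard $M_j$ and $S_j$ as monotone functions of $\tau_j$. Riemann sums give $M(u)\sim(\varsigma^2/u)^{1/(2\alpha)}I_\alpha$. Since $dS_j/d\tau_j=dM_j/d\tau_j-M_j/\tau_j$, integration by parts gives $S(u)\sim(2\alpha+1)M(u)$. Solving $S(u_n)=\log n$ yields (3).

### S.4. Proof of Theorem 3.2

**Part (ii).** Fix $\delta\in(0,1)$. Let $g(z)$ be the projection of $f_0$ on the indices with $|k|_\sigma\le(1-\delta)L_n$. Then

$$\|f_0-g(z)\|^2\le B\{(1-\delta)L_n\}^{-\beta}.$$

The polynomial $g$ has degree at most $\sigma_1^2L_n$. It involves only the first $r=N(1/L_n)$ factors, and $r\le(\log n)^C$ by (2), (12) and (13).

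Let $\Xi$ be the covariance matrix of $\tilde z=(w_j\cdot x^{[J]})_{j\le r}$. Accessibility gives $\|\Xi-I\|\le3rJ^{-\kappa_0}$, so $z'=\Xi^{-1/2}\tilde z$ is a factor system. The isometries $U,U':\mathbb R^r\to L_2(\rho)$ defined by $z$ and $z'$ satisfy $\|U-U'\|\le CrJ^{-\kappa_0}$. On the Wiener chaos of order $i$, the two substitutions act as $U^{\otimes i}$ and $U'^{\otimes i}$. Therefore

$$\|g(z)-g(z')\|\le R\,(\deg g)\,\|U-U'\|\le Ce^{-c\ell}.$$

Consider the kernel with factors $z'$ and $b=(b_j(u_n))_{j\le r}$. For it, $\tau\cdot k=u_n|k|_\sigma$, so

$$\mathcal T\big((1-\delta)M(u_n)\big)\le\|f_0-g(z')\|^2.$$

Since $S_j\ge M_j$, deleting the factors $j>r$ decreases $S-M$. Hence $D_n\ge M(u_n)$. Apply Lemma 3.1 with $m=CN(u_n)$, which is of order $M(u_n)\gg\ell$, and with a small multiple of $\delta$. Together with (10), it gives

$$\Phi\le B\{(1-\delta)L_n\}^{-\beta}+Ce^{-c\ell}.$$

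This kernel equals $\exp\{-|G^*(x-x')^{[J]}|^2\}$ for a matrix $G^*$ with $r\le J$ nonzero rows. Since $b_j\le\sigma_1^2/(4u_n)=e^{o(\ell)}$, its entries are at most $n$ in absolute value.

Round $G^*$ to a matrix $G$ on the grid. The kernel changes by at most $Jn^{-2}|x-x'|$, so its integral operator changes by at most $CJn^{-2}$ in norm. By the resolvent identity, $\Phi$ changes by at most $CJ/n$. The grid has log-cardinality $J^2\log(2n^3+1)\le1/s$ for large $n$. Since $\delta$ is arbitrary, Lemma 3.2 and (13) prove both assertions.

**Part (i).** Fix a small $\gamma>0$. Put $u=e^{-\gamma}u_n$, $b=b(u)$ and $L=M(u)/u$. By (12),

$$L=(1+O(\gamma))L_n,\qquad S(u)\ge\log n+c\gamma N(u_n).$$

By (11) and (13), the sum of the $n$ largest $\lambda_k$ is at most $P(H\le\log n+\ell)+e^{-\ell}$, which tends to zero. Let $V$ be a centered Gaussian process with covariance $K_b$. Since $\sum\lambda_k=1$ and $\max\lambda_k\to0$, we have $\|V\|^2\to1$ in probability. Draw the truth as

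$$f=\sin(\varrho V),\qquad\varrho^2=(1-\gamma)B\{(1+\gamma)L\}^{-\beta}.$$

*The truth lies in the ball.* The kernel $K_b^l$ is a Gaussian mixture of plane waves, and $|\langle e^{iyz_1},h_k(z_1)\rangle|^2=e^{-y^2}y^{2k}/k!$. Hence the Hermite coefficients of a centered process with covariance $K_b^l$ satisfy $\mathbb E\theta_k^2=P(\nu^{(l)}=k)$. Here the $\nu_j^{(l)}$ are conditionally independent Poisson variables with means $2lb_j\zeta_j^2$, and the $\zeta_j$ are independent standard normal.

We have $4lb_j(e^{x\tau_j/l}-1)\le2xM_je^{x\omega_j}$. For small $x>0$, uniformly in $l$, it follows that

$$\log\mathbb Ee^{x\tau\cdot\nu^{(l)}/l}\le xM+Cx^2M,\qquad P\big(|\nu^{(l)}|_\sigma>(1+y)lL\big)\le e^{-cM\min(y,y^2)}.$$

Consequently $\mathbb E|\nu^{(l)}|_\sigma^\beta\le C(lL)^\beta$. Also, the indices with $|k|_\sigma>(1+\gamma)L$ contribute $o(L^\beta)$ to $\mathbb E\|V\|_\beta^2$. Thus $\|\varrho V\|_\beta^2\le(1-\gamma)B+o_P(1)$.

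The process $f-\varrho V$ is centered, with covariance

$$\varrho^2(1-e^{-\varrho^2/2})^2K_b+e^{-\varrho^2}\sum_{l\ge3,\ l\text{ odd}}\varrho^{2l}K_b^l/l!.$$

So $\mathbb E\|f-\varrho V\|^2\le C\varrho^6$ and $\mathbb E\|f-\varrho V\|_\beta^2\le C\varrho^6L^\beta\to0$. Hence $f\in\Theta_\beta(B;z)$ with probability tending to one.

*The truth cannot be estimated.* We use the rank argument of [24]. Condition on all $X_i$, $V(X_i)$ and $\epsilon_i$, which determine the data. Then $V$ is Gaussian, and its covariance is the prior covariance minus a positive operator of rank at most $n$. The conditional trace is therefore at least one minus the sum of the $n$ largest $\lambda_k$, and tends to one. The conditional operator norm tends to zero.

Anderson's and Chebyshev's inequalities now give $\|\hat f-\varrho V\|^2\ge(1-o_P(1))\varrho^2$, uniformly over estimators. The same holds with $f$ in place of $\varrho V$. The minimax risk is therefore at least $(1-o(1))\varrho^2$. Let $\gamma\to0$. ∎

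### S.5. Proof of Proposition 3.1

Let $d=\lceil20\log n\rceil$, and let $Z$ consist of the first $d$ standardized coordinates. Random sign vectors and Hoeffding's inequality provide unit vectors $e_1,\dots,e_{4n}\in\mathbb R^d$ with $|e_i\cdot e_l|\le1/2$ for $i\ne l$.

Put $g_i=\sin(\sqrt d\,e_i\cdot Z)$. Then $\langle g_i,g_l\rangle=e^{-d}\sinh(d\,e_i\cdot e_l)$, so their Gram matrix dominates $I/3$ for large $n$.

Rotating $Z$ gives an accessible system with $z_1=e_i\cdot Z$. In it, the squared Hermite coefficients of $g_i$ are bounded by Poisson$(d)$ probabilities. Hence $cd^{-\beta/2}g_i\in\Theta_\beta(B;z)$.

Given the design, a Gaussian posterior mean lies in a subspace of dimension at most $n+1$ that does not depend on the truth. The squared distances of the $g_i$ from any such subspace sum to at least $(3n-1)/3$. Averaging over $i$ and the design gives risk at least $cd^{-\beta}$. The second assertion follows from Theorem 3.2 and (3). ∎

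### S.6. Proof of Theorem 3.3

Write $\|g\|_*=\|\min(1,|g|)\|$, and let $\hat f_a$ be the unclipped posterior mean. Then $\|\tilde f_a-f_0\|\le2R\|\hat f_a-f_0\|_*$.

Let $\mathbf f=(f_0(X_i))_{i\le n}$ and $P=\mathbf K_a(I+\mathbf K_a)^{-1}$, with eigenvalues $p_i$. The marginal likelihood is proportional to $e^{-\Lambda(a)/2}$, where

$$\Lambda(a)=\log\det(I+\mathbf K_a)+Y^\top(I-P)Y-|\epsilon|^2.$$

Its mean given the design is

$$\bar\Lambda(a)=\sum_i\{-p_i-\log(1-p_i)\}+\mathbf f^\top(I-P)\mathbf f\ \ge\ \tfrac12\operatorname{tr}P^2+|(I-P)\mathbf f|^2.$$

**Step 1: the likelihood controls the loss.** We claim that for each $a$, with probability at least $1-Ce^{-cn^{1/8}}$,

$$|\Lambda(a)-\bar\Lambda(a)|\le n^{7/8},\qquad \|\hat f_a-f_0\|_*^2\le C\bar\Lambda(a)/n+Cn^{-1/8}.\tag{14}$$

The first bound follows from Gaussian tail bounds, since

$$\Lambda-\bar\Lambda=2\epsilon^\top(I-P)\mathbf f-(\epsilon^\top P\epsilon-\operatorname{tr}P).$$

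For the second we use a PAC-Bayesian argument [25], arranged so that the posterior variance cancels to first order. Given the design, let $Q_1$ be the posterior given $a$, averaged over the noise. Let $Q_0$ be the posterior for $Y=0$, and put $Q=Q_1\otimes Q_0$.

The densities of $Q_1$ and $Q_0$ with respect to the prior $\Pi_a$ depend only on the values at the design points. There they are $N(P\mathbf f,P+P^2)$ and $N(0,P)$, with variance ratios $1-p_i^2$ and $1-p_i$ relative to the prior. The formula for the Gaussian Kullback–Leibler divergence gives $\mathrm{KL}(Q,\Pi_a\otimes\Pi_a)\le\bar\Lambda$.

For a pair $(f,f')$, put

$$F(x)=\tfrac12\big\{e^{-f'(x)^2/2}-e^{-(f(x)-f_0(x))^2/2}\big\}\in[-\tfrac12,\tfrac12].$$

Since $e^{-F-F^2}\le1-F$, the variable $\exp\{n\int F\,d\rho-\sum_i(F+F^2)(X_i)\}$ has mean at most one. Integrate over $\Pi_a\otimes\Pi_a$, and apply the Markov and Donsker–Varadhan inequalities. With probability at least $1-e^{-\sqrt n}$,

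$$n\int QF\,d\rho\le\sum_iQ(F+F^2)(X_i)+\bar\Lambda+\sqrt n.\tag{15}$$

Let $\mathsf b(x)$ and $w(x)$ be the bias and variance of $\hat f_a(x)$ given the design. Let $v(x)$ be the posterior variance, and note that $v+w\le1$. Gaussian integration gives

$$2QF=\frac1{\sqrt{1+v}}-\frac{e^{-\mathsf b^2/(2(1+v+w))}}{\sqrt{1+v+w}}\asymp\min(1,\mathsf b^2)+w,\qquad QF^2\le C(\mathsf b^2+v^2+w).$$

At the design points, $\mathsf b=-(I-P)\mathbf f$ and $v(X_i)^2=P_{ii}^2\le(P^2)_{ii}=w(X_i)$. The sum in (15) is therefore at most $C\bar\Lambda$. So the mean of $\|\hat f_a-f_0\|_*^2$ over the noise is at most $C(\bar\Lambda+\sqrt n)/n$.

It remains to control the fluctuation due to the noise. Changing $\epsilon$ by a unit vector changes $\hat f_a$ by a function $g$ with reproducing kernel norm at most one and $\sum_ig(X_i)^2\le1$. By McDiarmid's inequality, with probability $1-e^{-c\sqrt n}$ the empirical second-moment operator of the features is within $n^{-1/4}$ of its mean in Hilbert–Schmidt norm. On this event $\|g\|^2\le2n^{-1/4}$ for all such $g$.

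Gaussian concentration now shows that $\|\hat f_a-f_0\|_*$ exceeds its conditional mean by $n^{-1/16}$ with probability at most $e^{-n^{1/8}/4}$. This proves (14).

**Step 2: a good bandwidth.** Take $u=C_1u_n$ and $a_*^2=1/(4u)$, so that $b_j=\sigma_j^2/(4u)$. Choose $p\in(q,1)$. The inequalities $e^{-\omega_j}\le\min(1,2b_j)$ and $M_j\le1/2$, together with (2), give

$$\sum_je^{-p\omega_j}\le CN(u),\qquad M\asymp N(u),\qquad\tau_j\le u/\sigma_j^2.$$

For $j\le N(u)$, the values of $\omega_j$ for this kernel and for $b(u)$ are both of order $\sqrt u/\sigma_j$. Their entropies thus differ by $O(1)$. For $j>N(u)$, we have $S_j\le Ce^{-p\omega_j}$. By (12), for a large constant $C_1$,

$$S\le S(u)+CN(u)\le\log n-(c\log C_1-C)N(u)\le\log n-2N(u).$$

Split the eigenvalues at $e^{-S-N(u)}$. Concavity of the log determinant, (11) and (13) give

$$\mathbb E\log\det(I+\mathbf K_{a_*})\le\sum_k\log(1+n\lambda_k)\le e^{S+N(u)}\log(1+n)+2ne^{-cN(u)}\le Cne^{-c\ell}.$$

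Next, $\mathbf f^\top(I-P)\mathbf f$ is the minimum of the penalized least squares criterion for noiseless data. Its expectation is at most the minimum of the expected criterion. Since $D_n\ge M$, Lemma 3.1 yields

$$\tfrac1n\mathbb E\,\mathbf f^\top(I-P)\mathbf f\le\langle f_0,(I+nT_{a_*})^{-1}f_0\rangle\le\mathcal U(M-\ell)+R^2e^{-\ell}\le\mathcal T(M/2)+Ce^{-c\ell}.$$

Finally, $\mathcal T(M/2)\le B(2u/M)^\beta$. Hence $\mathbb E\bar\Lambda(a_*)\le CnL_n^{-\beta}$.

**Step 3: the selected bandwidth.** Outside an exponentially unlikely event, $\max_i|X_i|\le n$ and $|\epsilon|^2\le2n$. The kernel is $|x-x'|$-Lipschitz in $a$, and $\|(I+\mathbf K_a)^{-1}\|\le1$. So $\Lambda(a)$ and $\hat f_a\in L_2(\rho)$ are $n^C$-Lipschitz in $a$.

Apply (14) on a grid of polynomial size containing $a_*$. With probability $1-o(n^{-1})$,

$$\Lambda(a_*)\le\bar\Lambda(a_*)+n^{7/8},\qquad\|\hat f_a-f_0\|_*^2\le C\Lambda(a)/n+Cn^{-1/8}\quad\text{for all }a\le n^2.$$

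Since $\Lambda(\hat a)\le\Lambda(a_*)$, taking expectations and using Step 2 proves the bound for $\hat a$.

For the posterior, $\Lambda\le\Lambda(a_*)+1$ on an interval of length $n^{-C}$ around $a_*=e^{o(\ell)}$. This interval has prior mass at least $\exp(-n^{o(1)})$. Hence $\{a:\Lambda(a)>\Lambda(a_*)+n^{7/8}\}$ has posterior mass $o(n^{-1})$. So does $\{a>n^2\}$, since its prior mass is at most $e^{-cn^2}$ and $\Lambda(a_*)-\Lambda(a)\le Cn$.

The loss $\|\cdot\|_*^2$ is bounded by one. Integrating over the posterior of $a$ and taking expectations completes the proof. ∎
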